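# Intransitivity of Stochastic Tendency and Distribution Overlap: Exact Ranges Around a Cycle

Claude

*Autonomous unpublished manuscript*

## Abstract

The relative effect $\theta$ and the overlap index $I$ of two distributions jointly range over a triangle. We ask which of these values can occur when $k$ continuous distributions are compared around a cycle. For every $k$, we characterize all attainable vectors of overlap indices. The largest overlap that all $k$ comparisons can reach is $2/3$ for three groups and $3/4$ for four, and it increases to $7/8$. The classical limit for the relative effect is $3/4$. We then show that a pair $(\theta,I)$ can be repeated on every comparison of some cycle if and only if
$$(\sqrt2-\sqrt\tau)^2<I<\tau-1/4,\qquad \tau=\min\{2\theta,2-2\theta\}.$$
The number of groups needed for such a cycle is determined exactly for $I\ge1/2$, and up to an absolute additive constant for $I<1/2$.

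## 1 Introduction

The relative effect $\theta=P(X<Y)$ underlies many rank procedures, but it does not measure dispersion. Beck, Langthaler and Bathke [1] therefore combine it with the overlap index of Parkinson et al. [9]. They show that the pair fills a triangle and develop two-sample inference for it. In their discussion, they name intransitivity as the main obstacle to handling more samples. This raises a question about their triangle: *which of its points can lead to a circular ranking, and how many groups does that take?*

For $\theta$ alone, the question goes back to Steinhaus and Trybuła [11], Trybuła [13] and Usiskin [14]. Among $k$ distributions arranged in a cycle, the smallest relative effect can be as large as
$$\pi_k=1-\frac1{4\cos^2(\pi/(k+2))}\uparrow\frac34,\tag{1.1}$$
and no larger [2, 5]. Refinements are given in [10, 15], and statistical consequences are discussed in [3, 8, 12]. Demler and Demler [3] propose (1.1) as a benchmark for the strength of a clinical comparison.

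The corresponding results for the overlap index concern two distributions. The two asymmetric indices sum to at most one [9], and Langthaler, Ma and Beck [6] bound this sum from below in terms of $\theta$. We know of no results for longer cycles. For distributions symmetric about zero, the overlap index equals $P(|Y|<|X|)$, so one might expect (1.1) to carry over. It does not.

We obtain three results for continuous distributions. First, we characterize the overlap vectors of cycles of every length, which yields the sharp analogue of (1.1). Second, we identify the pairs $(\theta,I)$ that can be repeated around a cycle. They form a kite-shaped part of the triangle. Third, we find the shortest such cycle, exactly for $I\ge1/2$ and up to an additive constant otherwise.

Section 2 fixes the notation. Section 3 treats the overlap index, and Section 4 treats both functionals jointly. Section 5 gives examples. The proofs are in the Appendix.

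## 2 Nonparametric Effect Measures Along a Cycle

All distribution functions are continuous. Let $X\sim F$ and $Y\sim G$ be independent. Let $X^{(1)}$ and $X^{(2)}$ be further independent variables, distributed as $X$ conditioned to lie below and above a median $m$ of $F$.

**Definition 2.1.** The *relative effect* and the *overlap index* are
$$\theta(F,G)=P(X<Y),\qquad I(F,G)=P(X^{(1)}<Y<X^{(2)})=2E\min\{F(Y),1-F(Y)\}.$$

The index $I$ is denoted by $I_2$ in [1]. It is also the Liu–Singh index [7] for univariate halfspace depth. Values above $1/2$ indicate that $G$ is concentrated in the centre of $F$.

We will use the coordinates
$$a=2P(Y<X^{(1)})=2-2\theta-I,\qquad b=2P(Y>X^{(2)})=2\theta-I .$$
The triangle of [1] is $\{a,b\ge0,\ a+b\le2\}$, and $a+b=2(1-I)$. With $u=2F$ and $v=2G$,
$$a=\int_{\{u<1\}}v\,du,\qquad b=\int_{\{u>1\}}(2-v)\,du,\qquad a\le v(m)\le2-b.\tag{2.1}$$
Reflecting the real line exchanges $a$ and $b$. It replaces $\theta$ by $1-\theta$ and preserves $I$.

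**Definition 2.2.** For $k\ge2$, a *$k$-cycle* is a tuple $(F_1,\dots,F_k)$ with indices read modulo $k$. *Edge* $i$ is the comparison of $F_i$ with $F_{i+1}$. Its effect measures are denoted by $\theta_i,I_i,a_i,b_i$.

**Definition 2.3.** A nonnegative sequence $w=(w_1,\dots,w_n)$ is *heavy* if there are $\alpha_0,\dots,\alpha_n\in[0,1]$ with
$$\alpha_0=1,\qquad\alpha_n=0,\qquad w_i\ge\alpha_{i-1}(1-\alpha_i)\quad(1\le i\le n).$$
We call $\alpha$ a *witness*. A sequence is *cyclically heavy* if one of its rotations is heavy.

**Remark 2.1.** Heaviness is easy to check, as is known from the theory of chain sequences [16]. Let $J(w)$ be the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{w_i}$. Let $\lambda(w)$ be its largest eigenvalue. The following are equivalent:

1. $w$ is heavy.
2. The recursion $d_0=1$, $d_i=1-w_i/d_{i-1}$ reaches a value $\le0$.
3. $\lambda(w)\ge1$.

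Indeed, the $d_i$ are the pivots of $\mathrm{Id}-J(w)$, so 2 and 3 are equivalent. If $d_t$ is the first nonpositive pivot, then $(d_0,\dots,d_{t-1},0,\dots,0)$ is a witness. If all pivots are positive, induction gives $\alpha_i\ge d_i$, which excludes $\alpha_n=0$.

Heaviness is preserved by increasing entries, by adding entries at either end, and by reversal. A sequence of one or two entries is heavy exactly when its sum is at least one.

## 3 Range of the Overlap Index on a Cycle

Place segments of lengths $c_i=2(1-I_i)$ around a circle. The overlap vector is attainable exactly when this circle can be cut into two heavy arcs.

**Theorem 3.1.** *Let $k\ge2$ and $(I_1,\dots,I_k)\in[0,1]^k$. A $k$-cycle with these overlap indices exists if and only if there are indices $r<t<r+k$ and splittings $c_r=c_r'+c_r''$, $c_t=c_t'+c_t''$ into nonnegative parts such that both*
$$(c_r'',c_{r+1},\dots,c_{t-1},c_t')\qquad\text{and}\qquad(c_t'',c_{t+1},\dots,c_{r+k-1},c_r')$$
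*are heavy.*

*Proof.* Appendix A.2.

**Corollary 3.1.**

*(i) The overlap vectors of $3$-cycles form the polytope $\{I\in[0,1]^3: I_1+I_2+I_3\le2\}$.*

*(ii) The maximum of $\min_iI_i$ over all $k$-cycles is*
$$\iota_k=1-\frac1{8\cos^2\varphi_k}.$$
*For even $k$, $\varphi_k=2\pi/(k+4)$. For odd $k$, $\varphi_k$ is the smallest positive root of*
$$2\sin\frac{(k+5)\varphi}2+\sin\frac{(k+1)\varphi}2=0.$$
*In particular, $\iota_k\uparrow7/8$, and no cycle has $I_i\ge7/8$ for all $i$.*

*Proof.* Appendix A.3.

For even $k\ge 4$, the formula reads $\iota_k=(1+\pi_{k/2})/2$. In an extremal cycle, the lower halves of the distributions account for all of $1-I_i$ on one arc, and the upper halves do so on the other.

## 4 Joint Range of Both Functionals on a Cycle

### 4.1 Attainable pairs

In the upper part of the triangle, arbitrary sequences of pairs can be characterized.

**Proposition 4.1.** *Let $(\theta_i,I_i)$, $1\le i\le k$, be points of the triangle with all $I_i\ge1/2$. They occur on a $k$-cycle if and only if $(a_i)$ and $(b_i)$ are both cyclically heavy.*

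*Proof.* Appendix A.2.

Call $(\theta,I)$ *repeatable* if some cycle has $(\theta_i,I_i)=(\theta,I)$ on every edge. In such a cycle, each group is compared with the next with exactly the same result, and yet one returns to the first group.

**Theorem 4.1.** *Put $\tau=\min\{2\theta,2-2\theta\}$. A point of the triangle is repeatable if and only if it belongs to*
$$K=\Big\{(\theta,I):\ (\sqrt2-\sqrt\tau)^2<I<\tau-\tfrac14\Big\}.$$

*Proof.* Appendix A.4.

The set $K$ is an open kite with two straight and two curved sides. It covers about 22% of the triangle, and its corners are
$$\Big(\tfrac12,\tfrac34\Big),\qquad\Big(\tfrac12,\,3-2\sqrt2\Big),\qquad\Big(\tfrac{81}{256},\tfrac{49}{128}\Big),\qquad\Big(\tfrac{175}{256},\tfrac{49}{128}\Big).$$
Thus holding the overlap constant, at any value, lowers the threshold for a repeated relative effect from $3/4$ to $175/256\approx0.684$.

**Remark 4.1.** The kite has an interpretation in terms of quantiles. If $F(x)=p\in(0,1/2]$, then (2.1) and monotonicity give
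$$(2-4p)\,G(x)\le a,\qquad G(x)\ge1-\frac b2-\frac I{2p}.$$
Hence $a<1/4$ forces $G(x)<F(x)$ at the lower quartile of $F$. Similarly, $8I<(2-b)^2$ forces $G(x)>F(x)$ at $p=(2-b)/4$. These two conditions and their reflections cover the triangle outside the closure of $K$. There, the pair $(\theta,I)$ strictly orders an explicit quantile of the two distributions. Inside $K$ it cannot do so for any fixed quantile, because a cycle exists.

### 4.2 The number of groups

For $1\le\sigma<2$ and $e>\sigma^2/4$, let $N(\sigma,e)$ be the number of iterations of $f(\alpha)=\sigma-e/\alpha$ needed to get from $1$ to a value $\le0$. Put
$$\Delta=\sqrt{4e-\sigma^2},\qquad\varphi=\arctan\frac\Delta\sigma,\qquad\psi=\arctan\frac\Delta{2-\sigma}.$$
By induction, the $n$th iterate is $\sqrt e\,\sin(\psi+(n+1)\varphi)/\sin(\psi+n\varphi)$. Therefore
$$N(\sigma,e)=\Big\lceil\frac{\pi-\psi}\varphi\Big\rceil-1 .$$
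For $(\theta,I)\in K$, the following numbers are well defined (see Appendix A.4):
$$n_0=N(1,\min\{a,b\}),\qquad n_a=N(2-a,2I),\qquad n_b=N(2-b,2I).$$

**Theorem 4.2.** *For $(\theta,I)\in K$, let $\kappa$ be the length of the shortest cycle that repeats $(\theta,I)$.*

*(i) If $I\ge1/2$, then $\kappa=n_0$.*

*(ii) Throughout $K$, $\ \max\{n_0,n_a,n_b\}\le\kappa\le n_0+n_a+n_b+2$.*

*(iii) There is an absolute constant $C$ such that $\kappa\ge n_0+n_a+n_b-C$ throughout $K$.*

*Proof.* Appendices A.4 and A.5.

Part (iii) shows that the construction behind (ii) is optimal up to an additive constant, including near the corners of $K$. The constant from our proof is large ($C=3\cdot10^6$). For short cycles, (i) and (ii) are the informative statements.

## 5 Examples

The sharp thresholds for the two functionals compare as follows.

| $k$ | 2 | 3 | 4 | 5 | 6 | 8 | $\infty$ |
|---|---|---|---|---|---|---|---|
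| $\pi_k$ (relative effect) | 0.500 | 0.618 | 0.667 | 0.692 | 0.707 | 0.724 | 0.750 |
| $\iota_k$ (overlap index) | 0.500 | 0.667 | 0.750 | 0.781 | 0.809 | 0.833 | 0.875 |

The value $\iota_3=2/3$ is attained by the dice
$$\{6,7,8,15,16,17\},\qquad\{1,2,9,12,13,14\},\qquad\{3,4,5,10,11,18\},$$
with each face $j$ spread uniformly over $[j,j+1]$. Each die lies within the niche of its predecessor with overlap $2/3$.

The main confidence interval simulation of [1] uses the parameter values $(0.7602,0.3645)$, $(0.5,0.9008)$, $(0.5381,0.5389)$ and $(0.7895,0.2794)$. Only the third lies in $K$, and three groups suffice to repeat it.

The pair $(0.6,0.5)$ also lies in $K$. It requires exactly six groups, although $\theta=0.6$ alone can be repeated with three.

## 6 Discussion

The overlap index admits stronger cycles than the relative effect, so the benchmarks (1.1) should not be transferred to it. Used jointly, the two functionals admit a simple diagnostic. If a joint confidence region from [1] avoids the closure of $K$, then every parameter value in it is non-repeatable and orders some quantile. This concerns cycles that repeat the given pair. The pair may still occur in a cycle whose other edges have different values.

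We have not determined $\kappa$ exactly for $I<1/2$. Nor have we characterized non-constant sequences of pairs in which some $I_i<1/2$. Distributions with ties and multivariate niches are also not covered.

## Appendix A: Proofs

### A.1 Two auxiliary lemmas

The case $\sigma=\rho$ of the first lemma is known. It follows from the local lemma for cycles of He et al. [4, Theorem 4]. The reduction to two-valued variables is also the method used there, and it goes back to [13, 14]. The extension to $\sigma>\rho$ gives the curved sides of $K$.

**Lemma A.1.** *Consider a $k$-cycle and write $u_i=2F_i$. Let $q\ge0$, $\rho>0$, $q+\rho\le2$ and $\sigma\ge\rho$. Put*
$$e_i=\int_{\{q<u_i<q+\rho\}}(q+\sigma-u_{i+1})^+\,du_i .$$
*Then there are $j$ and $\alpha_j,\dots,\alpha_{j+k}\in[0,\rho]$ with $\alpha_j=\rho$, $\alpha_{j+k}=0$ and*
$$\alpha_i(\sigma-\alpha_{i+1})\le e_i\qquad\text{whenever }\alpha_{i+1}<\rho .$$

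*Proof.* Define $\omega(y)=\sigma-y$ for $0\le y<\rho$, and $\omega(\rho)=0$. This function is nonnegative, nonincreasing and lower semicontinuous. For measures of mass $\rho$ with distribution functions $H_1,\dots,H_k$, define the costs
$$E_i=\int\omega(H_{i+1})\,dH_i.$$
The choice $H_i=\min\{(u_i-q)^+,\rho\}$ has $E_i\le e_i$. It thus suffices to find $\alpha$ with the stated end values and
$$\alpha_i\,\omega(\alpha_{i+1})\le E_i\qquad(j\le i<j+k).\tag{A.1}$$

*Step 1: discretization.* Draw independent samples of size $n$ from the laws $H_i/\rho$. Let $\hat H_i$ be the empirical distribution functions, scaled to mass $\rho$. Almost surely there are no ties, and $H_i(x)=\rho$ implies $\hat H_i(x)=\rho$. Hence
$$\omega(\hat H_i)\le\omega(H_i)+\|\hat H_i-H_i\|_\infty.$$
By the strong law and the Glivenko–Cantelli theorem, the empirical costs have upper limit at most $E_i$. By compactness and lower semicontinuity, it suffices to prove (A.1) for measures with finite, pairwise disjoint supports.

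Among all such systems whose costs are at most the given ones, choose one with the fewest atoms. An atom of $H_i$ is said to have *label* $i$.

*Step 2: a label with one atom.* Suppose label $j$ has a single atom, at $x$. Then (A.1) holds with $\alpha_i=H_i(x)$ for $j\le i<j+k$ and $\alpha_{j+k}=0$. From now on, assume that every label has at least two atoms.

*Step 3: every label has exactly two atoms.* The masses of label $i$ affect only $E_{i-1}$ and $E_i$. Both costs are affine in these masses as long as they remain positive. When a mass vanishes, the costs are at most their affine extensions. With three or more atoms, there is a direction that preserves the total mass and $E_{i-1}$ and does not increase $E_i$. Following it removes an atom, contrary to minimality.

*Step 4: neighbouring labels alternate.* If no atom of label $i+1$ lies between the two atoms of label $i$, merge those two at the left position. If no atom of label $i-1$ lies between them, merge them at the right position. Neither operation increases a cost. By minimality, the atoms of labels $i$ and $i+1$ therefore alternate.

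Let $x_i\in(0,\rho)$ be the mass of the first atom of label $i$. Then
$$E_i=\begin{cases}x_i(\sigma-x_{i+1})&\text{if label }i+1\text{ comes first},\\ \rho\sigma-(\rho-x_i)x_{i+1}&\text{if label }i\text{ comes first}.\end{cases}$$
The second expression is at least the first. Rotate the indices so that the leftmost atom has label $k$. Then
$$E_k=\rho\sigma-(\rho-x_k)x_1,\qquad E_i\ge\delta_i:=x_i(\sigma-x_{i+1})>0\quad(1\le i<k).$$

*Step 5: a convexity argument.* Vary $t=x_k$, and define $x_i=\delta_i/(\sigma-x_{i+1})$ for $i=k-1,\dots,1$. All $x_i$ increase with $t$. Let $t^*$ be the first value at which one of $x_1,\dots,x_k$ reaches $\rho$.

On $(-\infty,t^*]$, the quantity $x_1$ is a positive, bounded, strictly increasing Möbius function of $t$. Therefore $t=C_1-C_2/(x_1-z)$ with $C_2>0$ and $0\le z<x_1$. It follows that
$$(\rho-t)x_1=(\rho-C_1)x_1+C_2+\frac{C_2z}{x_1-z}$$
is convex in $x_1$. At $t=0$ or at $t=t^*$, it is thus at least its original value. At that endpoint,
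$$E_k\ge\rho\sigma-(\rho-x_k)x_1.$$

If the endpoint is $t=0$, then $(\rho,x_1,\dots,x_{k-1},0)$ satisfies (A.1) with $j=0$. If it is $t=t^*$, choose $j$ with $x_j=\rho$. Since $x_1\le\sigma$, we have $E_k\ge x_k\sigma$. Hence $(x_j,\dots,x_k,0,\dots,0)$ satisfies (A.1). ∎

The choice $(q,\rho,\sigma)=(1,1,1)$ gives $e_i=b_i$ by (2.1). Together with reflection, this shows:
$$\text{in every cycle, }(a_i)\text{ and }(b_i)\text{ are cyclically heavy.}\tag{A.2}$$

The second lemma concerns ordinary relative effects and serves only as a tool. Its construction follows that of [15, Lemma 4.1].

**Lemma A.2.** *Let $x\in[0,1]^k$, and suppose that $x$ and $1-x$ are cyclically heavy. Then there are independent, bounded, absolutely continuous variables $Z_i$ with $P(Z_i<Z_{i+1})=x_i$ for all $i$ modulo $k$.*

*Proof.* We first find one rotation that works for both sequences. If all sums $x_i+x_{i+1}$ are at most one, every rotation of $1-x$ is heavy. If all are at least one, every rotation of $x$ is heavy. Otherwise $k\ge3$, and there are adjacent pairs with sums above and below one. Choose a rotation that separates neither pair.

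We may thus assume that $(x_0,\dots,x_{k-1})$ has a witness $\alpha$ and that its complement has a witness $1-\beta$.

Call $\gamma'\in[0,1]$ an *$i$-successor* of $\gamma\in[0,1]$ if
$$\gamma(1-\gamma')\le x_i\le1-(1-\gamma)\gamma'.\tag{A.3}$$
The $i$-successors of any $\gamma$ form an interval containing $1-x_i$. Put $\Gamma_1=\{1-x_0\}$, and let $\Gamma_{i+1}$ be the set of $i$-successors of elements of $\Gamma_i$. Each $\Gamma_i$ is then an interval.

Each $\Gamma_i$ contains a point $\le\alpha_i$ and a point $\ge\beta_i$. For $i=1$, this follows from $\beta_1\le1-x_0\le\alpha_1$. For the induction step, use the successors $\min\{\alpha_{i+1},1-x_i\}$ and $\max\{\beta_{i+1},1-x_i\}$.

Since $\alpha_{k-1}\le x_{k-1}\le\beta_{k-1}$, we get $x_{k-1}\in\Gamma_{k-1}$. So there is a sequence of successors $\gamma_1=1-x_0,\ \dots,\ \gamma_{k-1}=x_{k-1}$.

Given $t_1,\dots,t_{k-2}\in[0,1]$, take independent variables $W_i$ as follows. Let $W_1$ be uniform on $[1,2]$. Let $W_{i+1}$ be uniform on $[i+1,i+2]$ with probability $t_i$, and uniform on $[-i-2,-i-1]$ otherwise. Then
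$$|W_i|\le k,\qquad P(W_i<W_{i+1})=t_i.\tag{A.4}$$
Let $Z_0$ be uniform on $[0,1]$. Independently, put $Z_i=W_i-2k$ with probability $\gamma_i$, and $Z_i=W_i+2k$ otherwise. Edges $0$ and $k-1$ have the required values. On any other edge, $P(Z_i<Z_{i+1})$ runs between the two bounds in (A.3) as $t_i$ runs through $[0,1]$. ∎

We apply Lemma A.2 once to the upper halves and once to the reflected lower halves, placed on opposite sides of zero. For vectors $a,b\in[0,1]^k$, this gives:
$$\text{if }a,\ 1-a,\ b,\ 1-b\text{ are cyclically heavy, some cycle has these }a_i,b_i.\tag{A.5}$$

### A.2 Proofs of Theorem 3.1 and Proposition 4.1

For Proposition 4.1, necessity is (A.2). If all $I_i\ge1/2$, then $1-a\ge b$ and $1-b\ge a$, so sufficiency follows from (A.5). We turn to Theorem 3.1.

*Necessity.* We have $c=a+b$. By (A.2), $a$ and $b$ have witnesses $\alpha$ and $\beta$, which start at vertices $0$ and $n$, say, with $0\le n<k$.

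On a stretch of edges along which neither witness restarts, put
$$s_i=\alpha_i+\beta_i,\qquad x_i=\min\{s_i,1\},\qquad y_i=(s_i-1)^+.$$
Then $x_i+y_i=s_i$ and $|\alpha_i-\beta_i|\le x_i-y_i$. Since
$$2(\alpha_i\alpha_{i+1}+\beta_i\beta_{i+1})=s_is_{i+1}+(\alpha_i-\beta_i)(\alpha_{i+1}-\beta_{i+1}),$$
we obtain
$$c_i\ge s_i-\alpha_i\alpha_{i+1}-\beta_i\beta_{i+1}\ge x_i(1-x_{i+1})+y_i(1-y_{i+1}).\tag{A.6}$$

Suppose $n>0$. Let $\xi$ be the value of $\beta$ at vertex $0$, and let $\zeta=\alpha_n$.

On the stretch from $0$ to $n$, the sequence $s$ runs from $1+\xi$ to $\zeta$. Choose an edge $r$ in it with $s_r\ge1\ge s_{r+1}$. Then $y$ runs from $\xi$ at vertex $0$ to $0$ at vertex $r+1$, and $x$ runs from $1$ at vertex $r$ to $\zeta$ at vertex $n$.

On the stretch from $n$ to $k$, the sequence $s$ runs from $1+\zeta$ to $\xi$. Choose an edge $t$ in the same way.

Join the $x$-part of each stretch to the $y$-part of the other. This gives witnesses on the edges $r,\dots,t$ and on the edges $t,\dots,r+k$. Only $r$ and $t$ are used twice, and (A.6) supplies their splittings.

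If $n=0$, there is a single stretch, on which $s$ runs from $2$ to $0$. With $r$ chosen as before, $y$ is a witness on the edges $0,\dots,r$, and $x$ is a witness on $r,\dots,k-1$. The second cut falls at vertex $0$. Assign it, with a zero part, to one of the edges $0$ and $k-1$ that differs from $r$.

*Sufficiency.* Extend the two arcs by zeros to cyclically heavy vectors $a,b$ with $a+b=c$. If an entry of either vector exceeds one, transfer the excess to the other. Both remain cyclically heavy, and since $c_i\le2$, we now have $a,b\in[0,1]^k$. We distinguish three cases.

*Case 1: all sums $I_i+I_{i+1}$ are at most one.* Rotate so that $I_{k-1}\le I_0$. With $x=I_{k-1}$, we then have $x\le I_0\le1-x$.

For $1\le i<k$, let $X_i\sim F_i$ be symmetric with $|X_i|=2k-W_i$, using $t_i=I_i$ in (A.4). This realizes the edges $1,\dots,k-2$.

Let $F_0$ put mass $x$ on $[-1,1]$, mass $p$ below $-3k$, and mass $p'=1-x-p$ above $3k$. Then $I(F_{k-1},F_0)=x$, and
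$$I(F_0,F_1)=\min\{p,1-p\}+\min\{p',1-p'\}.$$
This equals $x$ at $p=0$ and $1-x$ at $p=p'$. By continuity, it takes the value $I_0$.

*Case 2: some sum exceeds one and some sum is at most one.* Then $(I_i)$ and $(1-I_i)$ are both cyclically heavy. Apply (A.5) with $a_i=b_i=1-I_i$.

*Case 3: all sums exceed one.* Equivalently, $c_i+c_{i+1}<2$ for all $i$. If (A.5) does not already apply, we may assume that $1-a$ is not cyclically heavy. Then $a_i+a_{i+1}>1$ for all $i$.

Decrease $a$ linearly towards $(c-1)^+$, keeping $b=c-a$. Both vectors stay in $[0,1]^k$. All adjacent sums of $(c-1)^+$ are below one, so we can stop when $a_i+a_{i+1}=1$ for some $i$.

Now $a$ and $1-a$ are cyclically heavy. So is $b$, which has only increased. So is $1-b$, because $b_i+b_{i+1}<1$. Hence (A.5) applies. ∎

### A.3 Proof of Corollary 3.1

(i) A heavy sequence has sum at least $\sum(\alpha_{i-1}-\alpha_i)=1$. Thus $c_1+c_2+c_3\ge2$ is necessary.

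Conversely, assume this inequality and rotate so that $c_2$ is largest. Then $c_2\ge(1-c_1)^++(1-c_3)^+$. We can therefore split $c_2$ so that $(c_1,c_2')$ and $(c_2'',c_3)$ are heavy.

(ii) The criterion of Theorem 3.1 is monotone, so we may take all $c_i$ equal to some $c>0$. One of the two arcs is then $c\cdot(u,1^n,v)$ with $u,v\in[0,1]$ and $u+n+v\le k/2$. Here $1^n$ denotes $n$ ones.

Let $U_n$ be the characteristic polynomial of the path with $n$ vertices, with $U_0=1$ and $U_{-1}=0$. The characteristic polynomial of $J(u,1^n,v)$ is
$$\lambda^2U_{n+1}(\lambda)-\lambda(u+v)U_n(\lambda)+uv\,U_{n-1}(\lambda).$$
At its largest root, $U_{n-1}\ge0$ by interlacing. Decreasing $uv$ with $u+v$ fixed makes the polynomial nonpositive at that point. Hence it does not decrease the largest root.

We may therefore assume that $u$ or $v$ lies in $\{0,1\}$. By monotonicity,
$$\lambda(u,1^n,v)\le\lambda(w^*),\qquad w^*=\begin{cases}1^{k/2}&k\text{ even},\\(1^{(k-1)/2},1/2)&k\text{ odd}.\end{cases}$$
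So $c\,\lambda(w^*)^2\ge1$ is necessary. It is also sufficient, since the circle can be cut into two copies of $cw^*$, up to reversal and zero entries.

Write $\lambda(w^*)=2\cos\varphi_k$ and use $U_n(2\cos\varphi)=\sin((n+1)\varphi)/\sin\varphi$. The characteristic polynomial of $J(w^*)$ is $U_{k/2+1}$ for even $k$, and $U_{(k+3)/2}+\frac12U_{(k-1)/2}$ for odd $k$. This gives the stated formulas. Finally, $\lambda(w^*)$ is below $2$ and increases to $2$. ∎

### A.4 Proofs of Theorems 4.1 and 4.2 (i), (ii)

By reflection, assume $b\le a$. Then $b=\tau-I\le1$, and membership in $K$ is equivalent to
$$b>\tfrac14\qquad\text{and}\qquad8I>(2-b)^2.\tag{A.7}$$
Since $8I-(2-b)^2=4(1-a)-b^2$, condition (A.7) implies $1/4<b\le a<1$. It also implies $8I>(2-a)^2$. Hence $n_0,n_a,n_b$ are well defined.

*Necessity and lower bounds.* Suppose Lemma A.1 is applied with $\rho=1$ and $1\le\sigma\le2$, and that all $e_i\le e$. With $f(\alpha)=\sigma-e/\alpha$, we obtain
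$$\alpha_{i+1}\ge\min\{1,f(\alpha_i)\}\qquad\text{whenever }\alpha_i>0.$$
If $4e\le\sigma^2$, then $f(\sigma/2)\ge\sigma/2$. The sequence $\alpha$ would then stay at or above $\sigma/2$, which is impossible. Thus $4e>\sigma^2$. In that case $\alpha$ dominates the decreasing orbit of $1$ under $f$ while this orbit is positive, so $k\ge N(\sigma,e)$.

For a cycle that repeats $(\theta,I)$, we use this twice.

- The choice $(q,\sigma)=(1,1)$ gives $e_i=b$.
- The choice $(q,\sigma)=(0,2-b)$ gives $e_i=2-b-a=2I$. Here the positive part is inactive, by the last inequality in (2.1).

This proves (A.7) and $k\ge\max\{n_0,n_b\}$. The reflected cycle gives $k\ge n_a$.

Theorem 4.2 (i) now follows from Proposition 4.1. Indeed, the constant sequences $a$ and $b$ of length $n_0$ are heavy by Remark 2.1.

*Gluing.* Let $z_0,\dots,z_k=z_0$ be points of $[0,2]$ that include both $0$ and $2$. Let $h_i:(0,2)\to[0,2]$ be nondecreasing step functions with
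$$h_i\le z_{i+1}\ \text{ on }(0,z_i),\qquad h_i\ge z_{i+1}\ \text{ on }(z_i,2).$$
We claim that some cycle satisfies $2F_{i+1}(F_i^{-1}(s/2))=h_i(s)$ for almost every $s$. By (2.1), such a cycle has
$$a_i=\int_0^1h_i,\qquad b_i=\int_1^2(2-h_i).$$

We build a left row of labelled blocks in which label $i$ has total mass $z_i$. Start with an empty row at an index $j$ with $z_j=0$. For $i=j,\dots,j+k-2$, insert label $i+1$ as follows.

- If $z_i=0$, insert a single block.
- Otherwise, put mass $h_i(0+)$ at the far left. For each jump of $h_i$ at $s\in(0,z_i)$, insert the mass of the jump where label $i$ has accumulated mass $s$, splitting a block if necessary. Put the remaining mass at the far right.

These insertions preserve all earlier relations. The last edge imposes no condition, because $h_{j-1}=0$ on $(0,z_{j-1})$.

Build a right row in the same way, with masses $2-z_i$ and functions $h_i(z_i+\cdot)-z_{i+1}$. This time, start at an index with $z_j=2$. Concatenate the two rows, halve all masses, and spread the $n$th block uniformly over $[n,n+1]$. This proves the claim.

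*Construction.* Let $(\theta,I)\in K$ and $\sigma=2-b>1$. For $z,z'\in[0,1]$, consider the step functions with constant values

- in $[0,z']$ on $(0,z)$,
- in $[z',\sigma]$ on $(z,1)$,
- equal to $\sigma$ on $(1,2)$.

They all have the required value of $b$. Their integrals over $(0,1)$ fill a nonempty interval. Hence the step $z\to z'$ can be made with the required $a$ whenever
$$(1-z)z'\le a\le zz'+(1-z)\sigma.\tag{A.8}$$

To move down, take $z'=(\sigma-2I/z)^+$. If $z'>0$, the right inequality in (A.8) is an equality. If $z'=0$, both inequalities hold. This leads from $1$ to $0$ in $n_b$ steps.

To move up, take $z'=\min\{1,a/(1-z)\}$. If $z'<1$, the left inequality is an equality. If $z'=1$, both hold because $a<1<\sigma$. Until the last step, $1-z$ follows the map $\alpha\mapsto1-a/\alpha$. This leads from $0$ to $1$ in $N(1,a)$ steps.

These two moves use only $a,b<1$ and the finiteness of the step counts. Their reflections therefore lead from $1$ to $2$ in $n_a$ steps, and back to $1$ in $N(1,b)=n_0$ steps. Gluing gives a cycle of length
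$$n_0+n_a+n_b+N(1,a).$$
This completes the proof of Theorem 4.1.

If $I<1/2$, then $a>1/2$ and $N(1,a)\le2$, which gives the upper bound in Theorem 4.2 (ii). For $I\ge1/2$, that bound follows from (i). ∎

### A.5 Proof of Theorem 4.2 (iii)

The idea is that the three lower bounds, when large, must use different edges.

Assume $b\le a$ and fix $\eta=10^{-3}$. Consider a $k$-cycle that repeats $(\theta,I)$. Put $g_i=2F_{i+1}(m_i)\in[a,2-b]$, where $m_i$ is a median of $F_i$. We apply Lemma A.1 three times, the last time to the reflected cycle. The bounds in the table follow from (2.1) and monotonicity.

| Application | $(q,\rho,\sigma)$ | $e$ | Upper bound on $e_i$ | $N(\sigma,e)$ |
|---|---|---|---|---|
| 1 | $(1,\ 3/4,\ 1)$ | $b$ | $\min\{b,\ \tfrac34(2-g_i)\}$ | $n_0$ |
| 2 | $(0,\ 15/16,\ 2-b)$ | $2I$ | $2I-(2-b-g_i)/16$ | $n_b$ |
| 3 | $(0,\ 15/16,\ 2-a)$ | $2I$ | $2I-(g_i-a)/16$ | $n_a$ |

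In each application, $e_i\le e$, $1\le\sigma\le7/4$ and $\sigma/2+\eta<\rho$. Call edge $i$ *active* for an application if $e_i\ge(\sigma/2-\eta)^2$.

*Each application has at least $N(\sigma,e)-\eta^{-2}$ active edges.* Let $t$ be the first index with $\alpha_t<\sigma/2-\eta$. Let $t'$ be the last earlier index with $\alpha_{t'}>\sigma/2+\eta$. For $t'\le i<t$, we have
$$\alpha_i\ge\sigma/2-\eta,\qquad\alpha_{i+1}\le\sigma/2+\eta<\rho.$$
So edge $i$ is active, and $\alpha_{i+1}\ge f(\alpha_i)$.

Since $f$ is increasing, the orbit of $1$ under $f$ has at most $t-t'$ terms in $[\sigma/2-\eta,\sigma/2+\eta]$. Moreover,
$$\alpha-f(\alpha)\ge(\alpha-\sigma/2)^2+e-\sigma^2/4\qquad(0<\alpha\le1).\tag{A.9}$$
Hence the orbit has at most $\eta^{-2}$ positive terms outside that interval. It has $N(\sigma,e)$ positive terms in total, which proves the assertion.

Call an application *slow* if $e<\sigma^2/4+\eta$. If it is not slow, (A.9) gives $N(\sigma,e)\le\eta^{-1}$.

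*Different slow applications have no active edge in common.* An active edge of a slow application satisfies $e_i>e-3\eta$. Using the table and $b>1/4$, this gives, respectively,
$$2-g_i>b+\tfrac1{12}-4\eta,\qquad2-g_i<b+48\eta,\qquad g_i<a+48\eta .$$
The first two inequalities are incompatible, since $52\eta<1/12$. The last two imply $2I<96\eta$, whereas $2I>1/4$ in $K$.

Finally, applications 1 and 3 cannot both be slow. If $b<1/4+\eta$, then
$$2I-(2-a)^2/4=1-b-a^2/4>\eta .$$

Summing over the slow applications, and using $N(\sigma,e)\le\eta^{-1}$ for the others, we obtain $k\ge n_0+n_a+n_b-3\eta^{-2}$. ∎
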